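# Closed Formulas for Quantitatively Nonblocking Supervisory Control of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Wang and Cai express the supremal quantitatively completable sublanguage for one task by a closed language formula, but use a fixpoint iteration when there are several tasks or uncontrollable events. In this paper we ask whether a formula can replace that iteration. We prove that no formula built from Boolean operations, catenation, star, right quotient and regular constants can do so, even for a fixed two-state plant with two tasks and unit bounds. Nor can such a formula give the classical supremal controllable sublanguage. We then admit auxiliary symbols, copies of the event set, and maps that erase or rename them. With these, for each number of tasks one explicit formula gives the maximally permissive quantitatively nonblocking behavior for every specification, regular or not. The classical supremal controllable sublanguage has such a formula for regular specifications, but none valid for all specifications. Finally, an operator on regular languages has such a formula if and only if it commutes with event splitting and is computable in elementary time.

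## 1 Introduction

In supervisory control of discrete-event systems (DES), optimal closed-loop behavior is described by a supremal sublanguage of the specification. The supremal controllable sublanguage is usually obtained as the limit of an iteration [2]. When the specification is prefix-closed, the iteration collapses to a closed formula [3], that is, a finite expression in standard language operations.

Both forms appear in quantitatively nonblocking control [1], where each of several tasks must be completed within its own number of steps along every trajectory. For one task, [1] gives a formula. For several tasks, or in combination with controllability, it repeats the one-task computation until nothing changes. This raises a question: *is there also a formula for two tasks, or is the iteration unavoidable?*

The answer depends on the operations allowed. *Plain formulas* use Boolean operations, catenation, star, right quotient and regular constants. *Masked formulas* mention no individual event, but may also erase and rename auxiliary symbols and copies of the event set. In the table, "no" means that for some fixed plant no formula works for all specifications of the stated kind.

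| Supremal sublanguage | Plain, regular specifications | Masked, regular specifications | Masked, all specifications |
|---|---|---|---|
| Quantitatively completable, one task | yes [1] | yes | yes |
| Quantitatively completable, $M\ge2$ tasks | no | yes | yes |
| Controllable and quantitatively completable | no | yes | yes |
| Controllable | no | yes | no |

Thus step bounds make possible a generally valid formula that ordinary nonblocking control does not have. Beyond these cases, we determine exactly which operators on regular languages have masked formulas. The results concern expressibility, and we claim no faster synthesis algorithm.

Three lines of earlier work are related. First, Moor et al. [4] compute supremal sublanguages for conjunctions of properties by iterating simpler operators. Ziller and Cury [5] announce a formula for the supremal controllable sublanguage of a non-closed language. We know that paper only from its abstract; by Theorem 1, an expression valid for all regular specifications cannot be a plain formula. We are not aware of an earlier proof that a formula for these sublanguages is impossible.

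Second, Zetzsche, Kuske and Lohrey [6] show that Boolean operations and rational transductions generate the arithmetical hierarchy from any nonregular language. We borrow their idea of defining Nerode equivalence by these operations and counting with lists of inequivalent strings. Our characterization concerns one formula applied to all *regular* inputs. Its proof also uses Stockmeyer's technique of measuring long computations by shorter ones [7]. Its invariance condition weakens the uniformity studied by Davies [8].

Third, our impossibility proof is related to the inexpressibility of infinite repetition in dynamic logic [9]. Its treatment of witnesses follows the spirit of model constructions for that logic [10]. Here we must also handle catenation, star and quotient with arguments that all depend on the specification.

Section 2 gives preliminaries and an example, and Section 3 formulates the problem. Section 4 treats plain formulas, Section 5 constructs the masked formula, and Section 6 proves the characterization. Section 7 concludes.

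## 2 Preliminaries and Motivating Example

### 2.1 Quantitatively Nonblocking Supervisory Control

Event sets are finite and nonempty. Write $\Sigma^{\le N}$ for the strings of length at most $N$, and $X/Y=\{s\mid(\exists t\in Y)\ st\in X\}$ for the right quotient. The prefix closure is $\overline X=X/\Sigma^*$, and $pre(X)=\Sigma^*\setminus(\Sigma^*\setminus X)\Sigma^*$ is the largest closed sublanguage of $X$. Catenation binds more tightly than Boolean operations, and $\triangle$ denotes symmetric difference.

The plant is a finite deterministic generator $\mathbf G$ over $\Sigma$, with closed behavior $L$, marked behavior $L_m$ and uncontrollable events $\Sigma_{uc}$. Its marker states are partitioned into $M$ cells, one for each task. Cell $i$ has a bound $N_i\ge1$, and $L_{m,i}$ is the set of strings leading to it. For $K\subseteq L_m$, put $K_i=K\cap L_{m,i}$.

The language $K$ is *controllable* if $\overline K\Sigma_{uc}\cap L\subseteq\overline K$. It is *quantitatively completable* [1] if, for every $i$ and every $s\in\overline K$:

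1. there is a $t$ with $st\in K_i$;
2. if $st\in K_i$ and $st'\notin K_i$ for all proper prefixes $t'$ of $t$, then $|t|\le N_i$.

Neither definition requires $K$ to be regular, and both properties are preserved by unions. We write $\sup\mathcal C(K)$, $\sup\mathcal{QC}(K)$ and $\sup\mathcal{CQC}(K)$ for the largest sublanguages of $K$ that are controllable, quantitatively completable, and both. When nonempty, the last is the marked behavior of the maximally permissive quantitatively nonblocking supervisor [1].

For $M=1$, the formula of [1] is
$$\sup\mathcal{QC}(K)=K\cap pre\big(\overline K\cap(\Sigma^{\le N_1-1}\cup K\Sigma^{\le N_1})\big).\tag{1}$$
For closed $K$, the formula of [3] is
$$\sup\mathcal C(K)=K\setminus\big((L\setminus K)/\Sigma_{uc}^*\big)\Sigma^*.\tag{2}$$

### 2.2 Motivating Example

**Example 1.** A vehicle shuttles between a charging zone and a service zone, using road $a$ or road $b$ for each trip. Each zone is a task with bound 1. Thus strings of even length complete one task, and strings of odd length complete the other.

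Let $K=\{a,b\}^{\le2n}$. Enforcing the second task removes the strings of length $2n$. Enforcing the first then removes those of length $2n-1$, and so on until nothing remains. No fixed number of rounds suffices for all $n$.

This does not yet exclude a formula. Enforcing controllability one event at a time also takes unboundedly many rounds, and (2) performs them all with a single star. ⋄

## 3 Closed Formula Problem Formulation

We define two classes of expressions.

**Definition 1.** A *plain formula* over a fixed event set $\Sigma$ is a finite expression built from language variables and arbitrary regular constants over $\Sigma$ by union, intersection, difference, catenation, star and right quotient.

Both (1) and (2) are plain. The constants may be tailored to the plant and to the bounds.

For the second class, fix a finite set $C$ of auxiliary symbols and a finite number of copies of the event set, one of which is $\Sigma$ itself. Together they form the *working alphabet*. A *mask* is a string morphism on this alphabet, specified independently of $\Sigma$ as follows. Each copy is either erased or mapped, event by corresponding event, onto a copy. Each auxiliary symbol is either erased or mapped to an auxiliary symbol. Masks thus combine natural projection and relabeling.

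**Definition 2.** A *masked formula* is a finite expression built from language variables and the constants $\emptyset$, $\Sigma$ and $\{z\}$ ($z\in C$) by the six operations of Definition 1 and by images and inverse images under masks.

One masked formula can be evaluated over every event set. A language depending on $\Sigma$ and on some input languages is *definable* if a single masked formula always gives it.

**Closed Formula Problem.** *Decide which of $\sup\mathcal{QC}$, $\sup\mathcal{CQC}$ and $\sup\mathcal C$ have plain formulas and which have masked formulas. More generally, characterize the operators on regular languages that have masked formulas.*

## 4 Nonexistence of Plain Formulas

Our first result shows that (1) cannot be extended to a second task or to uncontrollable events.

**Theorem 1.** Let $\Sigma=\{a,b,c,u\}$. In each of the following cases, no plain formula $\Phi$ satisfies
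$$\Phi(K)=\emptyset\iff\Psi(K)=\emptyset\qquad\text{for all regular }K\subseteq L_m.$$
In particular, none gives $\Psi$.

(i) $\Psi=\sup\mathcal{QC}$, where $M\ge2$ and the plant is a cycle of $M$ marker states advanced by every event. Each state is its own cell, and the bounds $N_i\ge M-1$ are fixed.

(ii) $\Psi=\sup\mathcal{CQC}$ or $\Psi=\sup\mathcal C$, where the plant is the three-state generator of $c\{ua,ub\}^*$ and $\Sigma_{uc}=\{u\}$. There is one cell, with a fixed bound $N_1\ge1$.

The proof uses specifications $cT$, where $T\subseteq A^*$ and $A=\{a,b,u\}$. We show that a plain formula sees $T$ only through a finite coloring. We then find a finite $T$ and an infinite $T'$ that give the empty string the same color.

### 4.1 A Normal Form

A *scheme* $\gamma$ assigns to each $T\subseteq A^*$ a coloring $\gamma_T:A^*\to\Gamma$, where the finite set $\Gamma$ does not depend on $T$. For $v=\sigma_1\cdots\sigma_k$, let
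$$\gamma_T[x,v]=(\sigma_1,\gamma_T(x\sigma_1))\,(\sigma_2,\gamma_T(x\sigma_1\sigma_2))\cdots(\sigma_k,\gamma_T(xv)).$$
Let $\mu$ be a morphism from $(A\times\Gamma)^*$ to a finite monoid. We call $\mu(\gamma_T[x,v])$ the *value of $v$ from $x$*. The *extension of $\gamma$ by $\mu$* colors $x$ with the pair $(\gamma_T(x),D_T(x))$, where
$$D_T(x)=\{\mu(\gamma_T[x,v])\mid v\in A^*\}.$$
The basic scheme $\gamma^0$ records whether $x\in T$. A scheme is *admissible* if it arises from $\gamma^0$ by finitely many extensions.

Say that $\gamma$ *refines* $\gamma'$ if $\gamma'_T=f\circ\gamma_T$ for a map $f$ independent of $T$. Any two admissible schemes have a common admissible refinement. Indeed, the first refines $\gamma^0$, so the extensions that produce the second can be repeated on top of it, composing each morphism with the appropriate color map.

Given $\gamma$ and $T$, the *annotation* $\hat w$ of $w\in\Sigma^*$ attaches a color to each letter. If the prefix ending at that letter lies in $\Sigma^*cx$ with $x\in A^*$, the color is $\gamma_T(x)$. If that prefix contains no $c$, the color is a new symbol $\bot$.

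**Lemma 1.** For every plain formula $\Phi$ in one variable, there are an admissible scheme $\gamma$ and regular languages $R_g$ ($g\in\Gamma$) such that, for all $T\subseteq A^*$ and $w\in\Sigma^*$,
$$w\in\Phi(cT)\iff\hat w\in R_{\gamma_T(\epsilon)}.$$

*Proof.* We use induction on $\Phi$. For a constant, ignore the colors. For the variable, use $\gamma^0$, check that $w\in cA^*$, and read the last color.

A representation of the required kind survives refinement of the scheme. So the arguments of an operation may be assumed to share one scheme, with languages $R_g$ and $R'_g$. Boolean operations are then immediate.

Let $\beta$ replace by $\bot$ every color before the first $c$ of an annotated string, or every color if there is no $c$. A two-state transducer computes $\beta$, so $\beta^{-1}$ preserves regularity. If a factor $v$ of $w$ corresponds to the factor $z$ of $\hat w$, then $\hat v=\beta(z)$. Hence catenation is represented by $\beta^{-1}(R_g)\,\beta^{-1}(R'_g)$, and star by $(\beta^{-1}(R_g))^*$.

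For the quotient, choose a morphism $\mu$ to a finite monoid that recognizes all the languages $R_g$ and $\beta^{-1}(R'_g)$. Let $g=\gamma_T(\epsilon)$, and write $\widehat{wv}=\hat wz_v$. Then $w$ belongs to the quotient if and only if, for some $v$,
$$\mu(\hat w)\mu(z_v)\in\mu(R_g)\quad\text{and}\quad\mu(z_v)\in\mu(\beta^{-1}(R'_g)).\tag{3}$$
Extend $\gamma$ by the restriction of $\mu$ to $(A\times\Gamma)^*$. Splitting $v$ at its occurrences of $c$ gives
$$\{\mu(z_v)\mid v\in\Sigma^*\}=D\cdot\big(\mu(c,g)\,D_T(\epsilon)\big)^*,$$
where the star denotes the generated submonoid. Here $D=D_T(x)$ if $w\in\Sigma^*cx$ with $x\in A^*$, and $D=\mu((A\times\{\bot\})^*)$ if $w$ contains no $c$.

In the extended scheme, the color of $\epsilon$ determines $g$ and $D_T(\epsilon)$. A finite automaton reading the new annotation of $w$ computes $\mu(\hat w)$ and $D$. It can therefore decide whether some $v$ satisfies (3). ∎

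### 4.2 An Undetectable Loop

Let $B=\{ua,ub\}$.

**Lemma 2.** For every admissible scheme $\gamma$, there are a finite $T\subseteq B^*$, a regular $T'\subseteq B^*$, and strings $x\in B^*$ and $y\in BB^*$ with the following properties. Every prefix of $xyyy\cdots$ that lies in $B^*$ belongs to $T'$, and $\gamma_{T'}(\epsilon)=\gamma_T(\epsilon)$.

*Proof.* Let $\gamma^0,\dots,\gamma^k=\gamma$ be the stages of the scheme. Choose $\rho\ge1$ such that $2^\rho$ exceeds the sum of the sizes of the $k$ monoids, and put $T=\bigcup_{j\le\rho|\Gamma|}B^j$.

For each $z\in A^*$, choose a set $W(z)$ of fewer than $2^\rho$ strings such that, at every stage, every value attained from $z$ is attained by a member of $W(z)$. A string has at most one prefix in $B^\rho$. So some $e(z)\in B^\rho$ is a prefix of no member of $W(z)$.

Put $x_0=\epsilon$ and $x_{t+1}=x_te(x_t)$. Two of $x_0,\dots,x_{|\Gamma|}$ have the same color; call them $x$ and $xy$. Then
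$$\gamma_T(x)=\gamma_T(xy),\qquad\text{and no member of }W(x)\text{ has the prefix }y.\tag{4}$$

We now redirect $xy$ to $x$. Define $\pi:A^*\to A^*$ by $\pi(\epsilon)=\epsilon$ and
$$\pi(w\sigma)=\begin{cases}x&\text{if }\pi(w)\sigma=xy,\\ \pi(w)\sigma&\text{otherwise.}\end{cases}$$
No string $\pi(w)$ has the prefix $xy$. Let
$$T'=\pi^{-1}(T)=(T\setminus xA^*)\ \cup\ xy^*\{z\mid xz\in T,\ z\notin yA^*\}.$$
This language is regular, lies in $B^*$, and contains the required prefixes. By (4),
$$\gamma_T(\pi(w\sigma))=\gamma_T(\pi(w)\sigma),\tag{5}$$
and the same holds at every stage.

We prove by induction on $j$ that $\gamma^j_{T'}(w)=\gamma^j_T(\pi(w))$ for all $w$. Taking $j=k$ and $w=\epsilon$ then gives the lemma. The case $j=0$ is the definition of $T'$. For $j\ge1$, let $D$ and $D'$ be the value sets of stage $j$ for $T$ and $T'$. We must show that $D'(w)=D(\pi(w))$. By (5) and the inductive hypothesis, a letter $\sigma$ has the same value $d_\sigma$ from $w$ in $T'$ as from $\pi(w)$ in $T$.

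($\subseteq$) We show by induction on $|v|$, for all $w$ at once, that the value of $v$ from $w$ in $T'$ lies in $D(\pi(w))$. The empty string gives the identity. The value of $\sigma v$ lies in
$$d_\sigma D(\pi(w\sigma))=d_\sigma D(\pi(w)\sigma)\subseteq D(\pi(w)),$$
where the equality is (5).

($\supseteq$) Let $d$ be the value of $v$ from $\pi(w)$ in $T$. Suppose first that no proper prefix of $\pi(w)v$ equals $xy$. Then $\pi(wv')=\pi(w)v'$ for every proper prefix $v'$ of $v$. Comparing letter by letter, $v$ also has value $d$ from $w$ in $T'$.

Otherwise $v=v_1v_2$ with $\pi(w)v_1=xy$, so that $\pi(wv_1)=x$. The value of $v_2$ from $xy$ lies in $D(xy)=D(x)$, and hence is the value from $x$ of some $v_3\in W(x)$. By (4), $xy$ is not a prefix of $xv_3$. The first case therefore applies both to $v_1$ from $w$ and to $v_3$ from $wv_1$. Thus $v_1v_3$ has value $d$ from $w$ in $T'$. ∎

*Proof of Theorem 1.* Let $\Phi$ be plain. Apply Lemma 1 to the formula $X\mapsto\overline{\Phi(\overline X)}$ in case (i), and to $X\mapsto\overline{\Phi(X)}$ in case (ii). Take $T,T',x,y$ from Lemma 2. Let $(K,K')$ be $(\overline{cT},\overline{cT'})$ in case (i), and $(cT,cT')$ in case (ii). A language is nonempty exactly when its closure contains $\epsilon$. Hence $\Phi(K)$ and $\Phi(K')$ are both empty or both nonempty. It remains to show that $\Psi(K)=\emptyset\ne\Psi(K')$.

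In case (i), a longest string of a nonempty finite quantitatively completable language would have to lie in every $L_{m,i}$. This is impossible for $M\ge2$, so $\Psi(K)=\emptyset$. The prefixes of $cxyyy\cdots$ form a quantitatively completable sublanguage of $K'$, since $N_i\ge M-1$.

In case (ii), $u$ can follow every marked string. So every string of a controllable sublanguage has a proper extension in that sublanguage, and $\Psi(K)=\emptyset$. The marked prefixes of $cxyyy\cdots$ form a controllable sublanguage of $K'$ that is quantitatively completable with bound 1. ∎

## 5 A Masked Formula for the Maximally Permissive Solution

In this section specifications need not be regular. We have two contrasting results.

**Theorem 2.** For each $M\ge1$, there is one masked formula in
$$K,\quad L,\quad\Sigma_{uc},\quad L_{m,1},\dots,L_{m,M},\quad\Sigma^{\le N_1},\dots,\Sigma^{\le N_M}$$
whose value is $\sup\mathcal{CQC}(K)$ for every event set, every plant with $M$ cells, all bounds, and every $K\subseteq L_m$. Substituting $\emptyset$ for $\Sigma_{uc}$ gives $\sup\mathcal{QC}(K)$.

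**Theorem 3.** Consider the two-state plant with $L_m=(ua^*b)^*$ and $\Sigma_{uc}=\{u\}$. No masked formula gives $\sup\mathcal C(K)$ for all $K\subseteq L_m$, even if arbitrary languages are admitted as constants.

The difference arises because, under step bounds, every removal of a string has a finite justification. We describe these justifications first, and then write them as strings.

### 5.1 Finite Justifications

Noting that $\Sigma^{\le N_i-1}=\Sigma^{\le N_i}/\Sigma$, put
$$S=\overline K\cap\bigcap_{i=1}^M\big(\Sigma^{\le N_i-1}\cup K_i\Sigma^{\le N_i}\big),\qquad F=\bigcap_{i=1}^MK_i.\tag{6}$$
Thus $F=K$ for one task, and $F=\emptyset$ for several. Let $Z\subseteq\Sigma^*$ be the least set closed under three rules:

- (R1) If $s\notin S$, then $s\in Z$.
- (R2) If $s\sigma\in Z\cap L$ for some $\sigma\in\Sigma_{uc}$, then $s\in Z$.
- (R3) If $s\notin F$ and $s\sigma\in Z$ for all $\sigma\in\Sigma$, then $s\in Z$.

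Since $\Sigma$ is finite, every member of $Z$ has a finite derivation.

**Lemma 3.** $\sup\mathcal{CQC}(K)=K\setminus Z\Sigma^*$.

*Proof.* Let $K'\subseteq K$ be controllable and quantitatively completable. We check that the complement of $\overline{K'}$ is closed under the rules.

For (R1), let $w=st\in\overline{K'}$ with $|t|=N_i$, and choose $v$ with $stv\in K'_i$. The shortest prefix $t'$ of $tv$ with $st'\in K'_i$ has length at most $N_i$. So $w\in K_i\Sigma^{\le N_i}$, which proves $\overline{K'}\subseteq S$. Closure under (R2) is controllability. For (R3), a string of $\overline{K'}\setminus F$ lies outside some $K_i$, and therefore has a proper extension in $K'$. It follows that $Z\cap\overline{K'}=\emptyset$, so $K'\subseteq K\setminus Z\Sigma^*$.

Conversely, let $V=\Sigma^*\setminus Z\Sigma^*$. This is a closed sublanguage of $S$. By (R3), every $s\in V\setminus K_i$ has a one-event extension in $V$. By (6), every chain $s,s\sigma_1,\dots,s\sigma_1\cdots\sigma_{N_i}$ in $V$ meets $K_i$. These two facts show that $\overline{K\cap V}=V$ and that $K\cap V$ is quantitatively completable. By (R2), it is controllable. ∎

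### 5.2 Construction of the Formula

Let $\Delta$ consist of $\Sigma$ and the auxiliary symbols in use, and let $\Delta'$ be a primed copy of $\Delta$. Let $P$ be the mask that erases primed symbols, and $U$ the mask that removes primes. For a pattern $R\subseteq(\Delta\cup\Delta')^*$ and $X\subseteq\Delta^*$, define
$$\mathrm{ins}[R](X)=U(R\cap P^{-1}X),\qquad\mathrm{del}[R](X)=P(R\cap U^{-1}X).$$
These operations insert and delete symbols at the primed positions of the pattern.

Let $\#$ be an auxiliary symbol. The members $s_1\#\cdots s_k\#$ of $\Lambda=(\Sigma^*\#)^*$ are called *lists*. Given $X_1,\dots,X_r\subseteq\Sigma^*$, write $s\equiv t$ if $sx\in X_j\Leftrightarrow tx\in X_j$ for all $x$ and $j$. The next lemma is the device borrowed from [6].

**Lemma 4.** The language $I=\{s\#\ell\mid s\in\Sigma^*,\ \ell\in\Lambda\text{ has an entry }t\equiv s\}$ is definable from $X_1,\dots,X_r$.

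*Proof.* The language
$$Y_j=\mathrm{ins}[\Sigma^*\#'\Sigma'^*\#'\Sigma^*](X_j)\ \triangle\ \mathrm{ins}[\Sigma'^*\#'\Sigma^*\#'\Sigma^*](X_j)$$
consists of the strings $s\#t\#x$ for which exactly one of $sx$ and $tx$ lies in $X_j$. Hence
$$E=\Sigma^*\#\Sigma^*\setminus\bigcup_j\big(Y_j/(\#\Sigma^*)\big)=\{s\#t\mid s\equiv t\}.$$
Finally, $I=\mathrm{ins}[\Sigma^*\#(\Sigma'^*\#')^*\Sigma^*](E)\,\#\Lambda$. ∎

*Proof of Theorem 2.* Take $\equiv$ and $I$ for the three languages $S,F,L$. The relation $\equiv$ is a right congruence that respects membership in each of them. By induction on derivations, $Z$ is therefore a union of equivalence classes.

For $Y\subseteq\Sigma^*\#\Lambda$, let
$$\partial Y=\mathrm{del}[\Sigma^*\Sigma'\#\Lambda](Y)=\{s\#\ell\mid s\in\Sigma^*,\ (\exists\sigma\in\Sigma)\ s\sigma\#\ell\in Y\}.$$
Define
$$\begin{aligned}
J_1&=(\Sigma^*\setminus S)\#\Lambda,\\
J_2&=\partial\big(I\cap(L\cap\Sigma^*\Sigma_{uc})\#\Lambda\big),\\
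J_3&=(\Sigma^*\setminus F)\#\Lambda\ \setminus\ \partial(\Sigma^*\#\Lambda\setminus I).
\end{aligned}$$
Then $s\#\ell\in J_k$ exactly when rule (R$k$) yields $s$ from strings equivalent to entries of $\ell$. Consequently
$$\Lambda_0=\Lambda\setminus\Lambda\big(\Sigma^*\#\Lambda\setminus(J_1\cup J_2\cup J_3)\big)$$
consists of the lists in which every entry is justified in this way by the entries after it.

Induction from right to left shows that all entries of such a list lie in $Z$. Conversely, a finite derivation of $s\in Z$, written with each conclusion before its premises, is a list in $\Lambda_0$ starting with $s$. So $Z=\Sigma^*\cap(\Lambda_0/(\#\Lambda))$, and Lemma 3 gives
$$\sup\mathcal{CQC}(K)=K\setminus\big(\Sigma^*\cap(\Lambda_0/(\#\Lambda))\big)\Sigma^*.\tag{7}$$
Expanding the abbreviations in (7) yields a masked formula that depends only on $M$. ∎

**Example 2 (continuing Example 1).** For $K=\{a,b\}^{\le2}$ we have $S=K$ and $F=\emptyset$, and strings of equal length are equivalent. The list $\epsilon\#a\#aa\#aaa\#$ lies in $\Lambda_0$: its last entry is justified by (R1) and the others by (R3). Hence $\epsilon\in Z$, and (7) gives $\emptyset$. The successive removals of the iteration have become the entries of one string. ⋄

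*Proof of Theorem 3.* Give the set of languages $K\subseteq L_m$ the product topology. For every formula $\Phi$ and string $w$, the set $\{K\mid w\in\Phi(K)\}$ is Borel. Indeed, it is clopen for a variable or a constant. For each operation, membership in the result is a countable union of finite Boolean combinations of memberships in the arguments. Hence $\{K\mid\Phi(K)\ne\emptyset\}$ is Borel.

For a tree $\tau$, that is, a prefix-closed subset of $\mathbb N^*$, let
$$K_\tau=\{ua^{n_1}b\cdots ua^{n_k}b\mid(n_1,\dots,n_k)\in\tau\}.$$
The map $\tau\mapsto K_\tau$ is continuous. Since $u$ can follow every marked string, each string of a controllable sublanguage of $K_\tau$ has a proper extension in it. So if $\sup\mathcal C(K_\tau)\ne\emptyset$, then $\tau$ has an infinite branch. Conversely, the nodes of an infinite branch encode a nonempty controllable sublanguage.

A formula for $\sup\mathcal C$ would thus make the set of trees with an infinite branch Borel. But this set is complete analytic, and hence not Borel [11, Theorem 27.1]. ∎

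## 6 Operators That Have Masked Formulas

Theorem 3 relies on nonregular specifications. For regular inputs we can give a complete characterization.

An *operator* $\Psi$ assigns a regular language $\Psi_\Sigma(X)\subseteq\Sigma^*$ to every event set $\Sigma$ and every tuple $X=(X_1,\dots,X_r)$ of regular languages over $\Sigma$, where $r\ge1$ is fixed. It *commutes with event splitting* if, for every surjection $h:\Sigma_1\to\Sigma_2$ extended to strings,
$$\Psi_{\Sigma_1}(h^{-1}X)=h^{-1}\Psi_{\Sigma_2}(X).$$
In words, replacing an event by several interchangeable events in the inputs does the same to the output.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The operator is *elementary* if, for some fixed $k$, an algorithm converts generators for $X$ into a generator for $\Psi_\Sigma(X)$ in time $\exp_k$ of the input size.

**Theorem 4.** An operator is given by one masked formula, for all event sets and all regular inputs, if and only if it is elementary and commutes with event splitting.

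**Corollary 1.** One masked formula in $K$, $L$ and $\Sigma_{uc}$ gives $\sup\mathcal C(K)$ for every plant and every regular $K\subseteq L_m$.

The proof needs a standard encoding of computations. Consider a nondeterministic Turing machine $\mathcal A$ with one work tape and a one-way input over auxiliary symbols. Let $\mathcal A[m]$ be the set of strings consumed along accepting runs when the work tape has $m$ initially blank cells between two end markers.

**Lemma 5.** For each $\mathcal A$, one masked formula maps $\{1^m\}$ to $\mathcal A[m]$ for all $m\ge1$.

*Proof.* Write a configuration as its $m+2$ tape symbols, where the scanned cell also carries the transition about to be executed or an acceptance flag. Write a run as a padding symbol followed by its configurations, over an auxiliary alphabet $C_0$.

The language $C_0^m$ is the intersection of $C_0^*$ with an inverse image of $\{1^m\}$. So we can define the padded sequences of well-formed configurations of length $m+2$ in which the first is initial and exactly the last is accepting. Such a sequence is a run if and only if every symbol after the first configuration is consistent with the three symbols centered $m+2$ places before it.

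We therefore remove $C_0^*\alpha C_0^m\zeta C_0^*$ for the finitely many inconsistent pairs $(\alpha,\zeta)\in C_0^3\times C_0$. Finally, we apply the mask that replaces each symbol carrying an input-consuming transition by the symbol consumed, and erases all others. ∎

*Proof of Theorem 4.* (Only if.) Each operation can be performed on generators in at most exponential time, so a fixed formula is elementary.

Extend a surjection $h$ to the working alphabets, acting on every copy and fixing auxiliary symbols. Then $h^{-1}$ respects the constants and Boolean operations. It commutes with catenation and star because $h$ maps letters to letters, and with quotient because $h$ is also surjective. Every mask $f$ satisfies $fh=hf$, which settles inverse images and gives $f(h^{-1}Y)\subseteq h^{-1}f(Y)$.

For the reverse inclusion, suppose $h(w)=f(y)$ with $y\in Y$. Lift each event of $y$ that $f$ retains according to the corresponding event of $w$, and lift the erased events arbitrarily. The resulting string lies in $h^{-1}Y$ and is mapped by $f$ to $w$. Induction on the formula completes this direction.

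(If.) Let $\Psi$ have both properties. Let $n$ be the number of classes of the relation $\equiv$ for $X$. We proceed in four steps.

**Step 1: long tapes.** By Lemma 4, the language $\Lambda\setminus\Lambda I$ of lists with pairwise inequivalent entries is definable. Erasing $\Sigma$ and renaming $\#$ to $1$ gives $Y=\{1^j\mid j\le n\}$. So $\{1^n\}=Y\setminus(Y/\{1\})$ is definable. A binary counter is a machine with $\mathcal A[m]=\{1^{2^m}\}$. By Lemma 5, $\{1^{\exp_k(n)}\}$ is therefore definable for each fixed $k$.

**Step 2: names for events.** Write $\sigma\approx\tau$ if $s\sigma\equiv s\tau$ for all $s$. This relation has at most $n^n$ classes. The language $H=\{\sigma\tau\mid\sigma\not\approx\tau\}$ is definable, being the union over $j$ of
$$\mathrm{del}[\Sigma'^*\#'\Sigma\Sigma\#'\Sigma'^*]\Big(\mathrm{ins}[\Sigma^*\#'\Sigma\Sigma'\#'\Sigma^*](X_j)\ \triangle\ \mathrm{ins}[\Sigma^*\#'\Sigma'\Sigma\#'\Sigma^*](X_j)\Big).$$

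A *name* is a string of length $2^n$ over the auxiliary symbols $0,1$. There are at least $n^n$ names. By Lemma 5, the set of names and the language $E_0=\{\nu\nu\mid\nu\text{ a name}\}$ are definable. Let $\Theta$ be the set of *tagged events* $\sigma\nu$, with $\sigma\in\Sigma$ and $\nu$ a name. Let $P_\Sigma$ and $P_{01}$ be the projections onto $\Sigma$ and $\{0,1\}$.

**Step 3: certificates.** For $e\in\{0,1\}^r$, let $X_e$ be the set of strings whose membership vector in $X$ is $e$, and let $\langle e\rangle$ be a new symbol. With a new separator $\dagger$, a *certificate* is a string
$$1^n\dagger y\dagger v\dagger w,\qquad y,w\in\Theta^*,\quad v\in\Big(\bigcup_e(\Theta^*\cap P_\Sigma^{-1}X_e)\langle e\rangle\Big)^*,$$
that satisfies two conditions:

- (C1) Any two tagged events in it with the same name have $\approx$-equivalent events.
- (C2) Every event of $\Sigma$ is $\approx$-equivalent to an event occurring in $y$.

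Thus $y$ is a dictionary and $v$ is a correctly labeled sample of $X$. Violations of (C1) are the strings in
$$\Delta^*\ \mathrm{ins}[\Theta\Delta'^*\Theta]\big(\Theta\Theta\cap P_\Sigma^{-1}H\cap P_{01}^{-1}E_0\big)\ \Delta^*.$$
The dictionaries violating (C2) are the strings in
$$\mathrm{del}[\Sigma'\Theta^*]\Big(\Sigma\Theta^*\setminus\mathrm{ins}[\Sigma\Delta'^*\Sigma](\Sigma\Sigma\setminus H)\,\Delta^*\Big).$$
Hence the set of certificates is definable.

**Step 4: evaluation.** Let $\mathcal A$ process a certificate, with the events of $\Sigma$ erased, as follows.

1. It reads $n$ and stores the set $\Omega$ of names in $y$.
2. It checks that $v$ lists every string of $\Omega^{\le2n}$ exactly once.
3. It searches for a complete deterministic automaton over $\Omega$, with at most $n$ states labeled by vectors $e$, that agrees with this sample.
4. It applies the algorithm for $\Psi$ to the $r$ languages of that automaton.
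5. It runs the resulting generator on the names in $w$, one at a time, and accepts if the generator does.

It rejects if it meets a name outside $\Omega$ or runs out of tape.

Let $g:\Omega\to\Sigma$ choose for each name an event bearing it in $y$. The tuple $g^{-1}X$ is recognized by a labeled automaton with $n$ states, and by (C1) it agrees with the sample. Two such automata with at most $n$ states that agree on all strings of length at most $2n$ agree everywhere [12]. So, given enough tape, item 4 produces $\Psi_\Omega(g^{-1}X)$.

Let $\eta:\Sigma\to\Sigma/{\approx}$ be the quotient map. Replacing an event by an equivalent one preserves membership in each $X_j$, so $X=\eta^{-1}\tilde X$ for the regular tuple $\tilde X=\eta X$. By (C2), $\eta g$ is surjective. Commutation with event splitting gives
$$\Psi_\Sigma(X)=\eta^{-1}\Psi(\tilde X),\qquad\Psi_\Omega(g^{-1}X)=(\eta g)^{-1}\Psi(\tilde X).$$
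By (C1), the string $\omega$ of names in $w$ satisfies $\eta g(\omega)=\eta(P_\Sigma w)$. Thus item 5 accepts exactly when $P_\Sigma w\in\Psi_\Sigma(X)$.

Every $s\in\Sigma^*$ equals $P_\Sigma w$ for a certificate that uses one name per $\approx$-class, lists each name once in $y$, and has the sample required in item 2. For this certificate $|\Omega|\le n^n$. Since $\Psi$ is elementary and $w$ is not stored, a tape of length $\exp_k(n)$ suffices, where $k$ depends only on $\Psi$.

By Step 1 and Lemma 5, the certificates whose erasure lies in $\mathcal A[\exp_k(n)]$ form a definable language. Applying $\mathrm{del}[\Delta'^*\dagger'(\Sigma\cup\{0',1'\})^*]$ to it retains only $P_\Sigma w$, and yields exactly $\Psi_\Sigma(X)$. ∎

*Proof of Corollary 1.* Extend $\sup\mathcal C$ to all regular triples by putting $L=\overline{X_2}$, $K=X_1\cap L$ and $\Sigma_{uc}=X_3\cap\Sigma$. By [2], it is computable in polynomial time and is the limit of the finitely convergent sequence
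$$K^0=K,\qquad K^{j+1}=K\setminus\big((L\setminus\overline{K^j})/\Sigma_{uc}\big)\Sigma^*.$$
Each $K^j$ is given by a masked formula, so it commutes with event splitting. The limit therefore does too, and Theorem 4 applies. ∎

## 7 Conclusion and Future Work

We have shown that the one-task formula of [1] has no plain extension to several tasks or to uncontrollable events, whereas a masked formula covers both for arbitrary specifications. Ordinary nonblocking control has a masked formula on regular specifications, but none on all specifications. On regular languages, masked formulas express exactly the elementary operators that commute with event splitting.

Theorem 1 does not cover left quotients, or natural projections within the original event set, because either can remove the initial event $c$ on which Lemma 1 relies. Whether these operations yield a formula for two tasks without auxiliary symbols remains open.

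## References

[1] R. Zhang, J. Wang, Z. Wang, K. Cai. Quantitatively nonblocking supervisory control of discrete-event systems. arXiv:2108.00721 (the version formulated with a partition of the marker states).

[2] W. M. Wonham, P. J. Ramadge. On the supremal controllable sublanguage of a given language. *SIAM J. Control Optim.* 25(3), 1987.

[3] R. D. Brandt, V. Garg, R. Kumar, F. Lin, S. I. Marcus, W. M. Wonham. Formulas for calculating supremal controllable and normal sublanguages. *Systems & Control Letters* 15(2), 1990.

[4] T. Moor, C. Baier, T.-S. Yoo, F. Lin, S. Lafortune. On the computation of supremal sublanguages relevant to supervisory control. *Proc. WODES*, 2012.

[5] R. M. Ziller, J. E. R. Cury. On the supremal L-controllable sublanguage of a non prefix-closed language. 1994.

[6] G. Zetzsche, D. Kuske, M. Lohrey. On Boolean closed full trios and rational Kripke frames. *Theory of Computing Systems* 60, 2017.

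[7] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.

[8] S. Davies. A general approach to state complexity of operations: formalization and limitations. arXiv:1806.08476, 2018.

[9] D. Harel, R. Sherman. Looping vs. repeating in dynamic logic. *Information and Control* 55, 1982.

[10] M. Ben-Ari, J. Y. Halpern, A. Pnueli. Deterministic propositional dynamic logic: finite models, complexity, and completeness. *J. Comput. Syst. Sci.* 25, 1982.

[11] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[12] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, Princeton University Press, 1956.
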